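# Adversarial Assignment of Homogeneous Tasks in Time Near-Linear in Workers and Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester who divides tasks among workers would like to rely on the most proficient ones. This is risky if an attacker can observe the assignment and then disable $\tau$ workers. For $m$ homogeneous tasks and $n$ workers with capacities, Hajaj and Vorobeychik (2018) proposed an $O(n^2m\tau)$ algorithm for finding the best assignment.

We compute an optimal assignment with $O(n+m\log^2 n)$ arithmetic operations, for arbitrary $\tau$, proficiencies and capacities. We also show that the earlier algorithm can be suboptimal when several workers are attacked. When $m$ is given in binary, we prove that the problem is NP-hard even for $\tau=1$, and that the exponent of $m$ in our bound is optimal under the Strong Exponential Time Hypothesis (SETH). We then give a $(1-\varepsilon)$-approximation using $O(\varepsilon^{-1}n\log n)$ operations, where the exponent of $1/\varepsilon$ is also optimal under SETH. Finally, for independent proficiencies with bounded densities on $[1/2,1]$, we find an exact optimum with an expected number of operations polynomial in $n$ and $\log m$.

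## 1 Introduction

Crowdsourcing platforms, computing clusters and robot teams all have to divide work among agents of unequal quality. When the agents may be sabotaged, quality competes with robustness: the more the outcome depends on one agent, the more attractive that agent is as a target.

Hajaj and Vorobeychik [12] model this conflict as a Stackelberg game. A defender assigns $m$ tasks to $n$ workers, and an attacker then disables the $\tau$ workers who contribute most. Their main theorem concerns homogeneous tasks, and states that an optimal commitment is found by an algorithm running in time $O(n^2m\tau)$. We know of no faster algorithm for this problem. The bound is pseudo-polynomial, since identical tasks are specified by their number alone, and it leaves open whether a polynomial dependence on $m$ is needed.

We begin with an exact algorithm that uses $O(n+m\log^2n)$ arithmetic operations. It raises a threshold on the workers' contributions and maintains the best assignment for that threshold by moving one task at a time. We show that doubling the threshold causes at most $m+2n$ moves, and that $O(\log n)$ doublings suffice. If the proficiencies are within a factor $n^{O(1)}$ of one another, the same bound covers computing the optimal utility for every $\tau$ at once. This also repairs the earlier theorem: the algorithm printed in [12] can lose an unbounded factor already for $\tau=2$.

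Next, we show that the dependence on $m$ is essentially the best possible. With $m$ in binary the problem is NP-hard, and under SETH no algorithm runs in time $m^{1-\delta}$ times a polynomial in the input length, for any $\delta>0$. Both statements hold with one target, no capacity constraints, and all proficiencies in $[0.99,1]$.

Finally, we give two ways to handle very large $m$. A $(1-\varepsilon)$-approximate assignment can be found with $O(\varepsilon^{-1}n\log n)$ operations, and SETH rules out a smaller exponent of $1/\varepsilon$. If the proficiencies are independent with bounded densities on $[1/2,1]$, as in the uniform model of the experiments in [12], an exact optimum can be found with an expected number of operations polynomial in $n$ and logarithmic in $m$.

**Related Work.** The closest work is [12] and its predecessor [11], which gives an $O(n^2m)$ algorithm for one target without capacities. Schwartz and Tokekar [18] study attacks on identical agents, each of which serves at most one of several tasks of different values. Constantinescu and Wattenhofer [5] use water-filling to obtain linear-time algorithms for randomized selection against an adversary who nullifies some of the options. Their decision variables are probabilities, whereas our difficulty comes from integrality. Gupta, Moondra and Singh [10] assign identical jobs to unequal machines, with the aim of approximately minimizing many norms of the loads.

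A second stream of literature supplies our starting tools. Expressing the sum of the largest coordinates through a threshold is standard [4, 17], and [12] uses this dual form in an integer program for heterogeneous tasks. Maximizing a separable concave function by selecting the largest marginal values is also classical [13]. These tools alone give an $O(n^2m)$ algorithm. The further improvement comes from our analysis of how the solution changes with the threshold.

Our lower bound is connected to Diophantine approximation, whose hardness was established by Lagarias [16]. Eisenbrand and Rothvoß [7, 8] used it to prove hardness of response-time computation and of mixing sets, which also involve sums of rounded multiples of one variable. That idea motivates our reduction. The encoding of satisfiability by incongruences goes back to Stockmeyer and Meyer [20] (see [9, Problem AN2]). SETH lower bounds for pseudo-polynomial algorithms are known for other problems, notably Subset Sum [1]. Our random model is the bounded-density form [2] of smoothed analysis [19].

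## 2 Model

There are $n$ workers and $m$ tasks, each of utility one. Worker $i$ has a proficiency $p_i\in(0,1]$, the probability of completing a task, and an integer capacity $1\le c_i\le m$. We index workers so that $p_1\ge\dots\ge p_n$, but do not assume that the input is sorted.

We use the formulation to which Theorem 1 of [12] applies (their Equation (2)). Each task goes to at most one worker, so the set of assignments is
$$
S=\Big\{s\in\mathbb Z^n:\ 0\le s_i\le c_i,\ \sum_i s_i\le m\Big\}.
$$
The *load* of worker $i$ is $\ell_i=p_is_i$. The attacker observes $s$ and disables $\tau$ workers of largest load. The defender's utility $u_\tau(s)$ is the sum of the other $n-\tau$ loads, and it is nondecreasing in each $s_i$. The game is zero-sum, so a strong Stackelberg equilibrium commitment is an assignment attaining
$$
\mathrm{OPT}_\tau=\max_{s\in S}u_\tau(s).
$$
We assume $1\le\tau<\min(n,m)$, since a larger $\tau$ gives utility zero.

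As in [12], running times of algorithms count arithmetic operations, including comparisons and floors. Lower bounds refer to the ordinary bit model, with rational proficiencies and all numbers in binary. We write $L$ for the length of such an input. Our algorithms use numbers of length polynomial in $L$ (and in $\log(1/\varepsilon)$ for the approximation), so the exponents of $m$ and $1/\varepsilon$ are the same in both models.

We write $x^+=\max(x,0)$, and $\operatorname{frac}(x)=x-\lfloor x\rfloor$.

## 3 Homogeneous tasks

We first explain why a new algorithm is needed for correctness as well as speed. Algorithm 1 of [12] (arXiv version) tries every pivot worker $i$ and every count $s_i\ge1$. It visits the other workers in order of proficiency and gives worker $j$ up to $\lfloor p_is_i/p_j\rfloor$ tasks, as far as capacity and the remaining budget allow. A correction step may lower this number by one.

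Let $\tau=2$, $m=2k+1$, $c_i=m$ and $p=(1,\eta,\eta)$ with $0<\eta<1/m$. The assignment $(1,k,k)$ has utility $k\eta$. If the pivot is worker 1, then worker 2 takes all but at most one of the remaining tasks, and the utility is at most $\eta$. With any other pivot, worker 1 receives no task and the utility is zero. The algorithm therefore loses a factor of at least $k$. Its proof in [12] examines only changes of a single task, which does not establish global optimality.

We work instead with the largest load that survives the attack. For a threshold $\lambda\ge0$, let
$$
G(\lambda)=\max_{s\in S}\sum_i\min(\ell_i,\lambda),\qquad F_\tau(\lambda)=G(\lambda)-\tau\lambda .
$$
Note that $G$ does not depend on $\tau$. Fix an optimal assignment and let $\lambda^*$ be its $(\tau+1)$st largest load.

**Proposition 1.** *Every assignment attaining $G(\lambda)$ has utility at least $F_\tau(\lambda)$. Moreover, $\mathrm{OPT}_\tau=F_\tau(\lambda^*)=\max_{\lambda\ge0}F_\tau(\lambda)$.*

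*Proof.* For any $s$, each attacked worker contributes at most $\lambda$ to $\sum_i\min(\ell_i,\lambda)$, and each other worker contributes at most its load. Hence
$$
\sum_i\min(\ell_i,\lambda)-\tau\lambda\le u_\tau(s).
$$
This proves the first claim and shows $F_\tau\le\mathrm{OPT}_\tau$. Equality holds in the display when $\lambda$ is the $(\tau+1)$st largest load of $s$, so $F_\tau(\lambda^*)\ge\mathrm{OPT}_\tau$. ∎

Next, we locate $\lambda^*$ up to a factor that depends only on $n$. Let $\Lambda$ be the $(\tau+1)$st largest of the numbers $c_ip_i$. It can be found in $O(n)$ time by selection [3].

**Proposition 2.** $\Lambda/(2n^2)\le\lambda^*\le\Lambda$.

*Proof.* The upper bound follows from $\ell_i\le c_ip_i$. For the lower bound, choose $\tau+1$ workers with $c_ip_i\ge\Lambda$ and give each $\min(c_i,\lfloor m/(\tau+1)\rfloor)$ tasks. Since $m\ge\tau+1$, we have $\lfloor m/(\tau+1)\rfloor\ge m/(2n)\ge c_i/(2n)$. Each chosen worker thus has load at least $\Lambda/(2n)$, and one of them survives. Therefore $\Lambda/(2n)\le\mathrm{OPT}_\tau\le n\lambda^*$. ∎

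To evaluate $G$, add an *idle worker* $n+1$ with proficiency $0$ and capacity $m$, who holds the unassigned tasks. Give worker $i$ the *slots* $(i,1),\dots,(i,c_i)$. Slot $(i,k)$ has *start* $(k-1)p_i$ and *value*
$$
g_{i,k}(\lambda)=\min\big\{p_i,\ (\lambda-(k-1)p_i)^+\big\}.
$$
An assignment *uses* the first $s_i$ slots of worker $i$, and their values add up to $\min(\ell_i,\lambda)$. Every assignment uses exactly $m$ slots.

Call $s$ *greedy at $\lambda$* if every used slot has start at most $\lambda$, and no unused slot has a larger value at $\lambda$ than a used slot.

**Proposition 3.** *An assignment that is greedy at $\lambda$ attains $G(\lambda)$. Such an assignment can be found in $O(n)$ time.*

*Proof.* A greedy assignment uses $m$ slots of largest total value, which gives the first claim.

A worker $i\le n$ has $\min(c_i,\lfloor\lambda/p_i\rfloor)$ slots of value $p_i$, followed by at most one slot of smaller positive value. The positive slots therefore form at most $2n$ groups, each consisting of equal-valued slots of one worker. Weighted selection on these groups, by repeatedly splitting at the median value [3], finds the $m$ most valuable positive slots in $O(n)$ time. Within a group we take the earliest slots. If there are fewer than $m$ positive slots, we take all of them and give the remaining tasks to the idle worker.

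The chosen slots form an initial segment for each worker, and all have start at most $\lambda$. ∎

Since $\lambda^*$ is one of the at most $nm$ numbers $kp_i$, we already have an $O(n^2m)$ algorithm. To do better, we update a greedy assignment as $\lambda$ grows. Given $s$, define:

- the *donor* $r$, the worker of largest index with $s_r>0$ (possibly the idle worker);
- the *receiver* $j$, a worker of smallest load among those with $p_j>p_r$ and $s_j<c_j$;
- the *move time* $T=\ell_j+p_r$, with $T=\infty$ if there is no receiver.

A *move* transfers one task from the donor to the receiver.

**Proposition 4.** *Suppose that $s$ is greedy at $\lambda$. Then $T\ge\lambda$, and $s$ is greedy at every real $x$ with $\lambda\le x\le T$. If $T$ is finite, the assignment after the move is greedy at $T$.*

*Proof.* A slot has value greater than $p_r$ at $x$ exactly when its worker has proficiency greater than $p_r$ and its start is less than $x-p_r$. The first unused slot of worker $i$, if there is one, starts at $\ell_i$. Consequently,
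$$
\text{all unused slots have value at most }p_r\text{ at }x\iff x\le T. \tag{1}
$$
The donor uses a slot of value at most $p_r$, so greediness and (1) give $\lambda\le T$.

Let $x=\lambda+d\le T$ with $d\ge0$. Let $e$ be a used slot of a worker $i$, and let $f$ be an unused slot. Since $e$ has start at most $\lambda$ and $p_i\ge p_r$,
$$
g_e(x)=\min\{p_i,\ g_e(\lambda)+d\}\ \ge\ \min\{p_r,\ g_f(\lambda)+d\}\ \ge\ g_f(x).
$$
The last step uses (1) and the fact that values grow at rate at most one. Thus $s$ is greedy at $x$.

At $T$, the first unused slot of $j$ has value exactly $p_r$ and start at most $T$. By greediness, all used slots have value at least $p_r$, so the last used slot of $r$ has value exactly $p_r$. The move exchanges these two slots of equal value, and hence preserves greediness. ∎

Consider a sequence of moves. Their times are nondecreasing by Proposition 4. The donor's proficiency is also nondecreasing, because tasks go only to more proficient workers. It follows that a worker who has donated never receives later, and that each slot is filled by at most one move. We now bound the number of moves.

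**Proposition 5.** *Starting from an assignment that is greedy at $\lambda>0$, at most $m+2n$ moves have time at most $2\lambda$. The assignment reached after these moves is greedy at $2\lambda$.*

*Proof.* Let $s$ be the starting assignment and $r$ its donor. Suppose that worker $j$ receives a task in one of these moves. Then $p_j>p_r$. Also $s_j<c_j$, since $j$ cannot donate before receiving.

By greediness, slot $(j,s_j+1)$ has value at most $p_r<p_j$ at $\lambda$. Hence $\lambda<(s_j+1)p_j$. Any slot $(j,k)$ filled by time $2\lambda$ satisfies
$$
(k-1)p_j\le2\lambda<2(s_j+1)p_j ,
$$
so $s_j<k\le2s_j+2$. Worker $j$ therefore receives at most $s_j+2$ tasks. Summing over $j\le n$ gives at most $m+2n$ moves.

The next move time exceeds $2\lambda$, so the second claim follows from Proposition 4. ∎

Algorithm 1 uses these moves to trace the graph of $G$. To *record* $x$ means to append the point $(x,\sum_i\min(\ell_i,x))$ to the output, using the current loads.

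---

**Algorithm 1** Threshold sweep

**input:** The proficiencies, the capacities, $m$, and an interval $[\lambda_1,\lambda_2]$ with $\lambda_1\ge0$
**return:** The graph of $G$ on this interval

1. $\lambda\leftarrow\lambda_1$; $s\leftarrow$ an assignment greedy at $\lambda$; record $\lambda$.
2. Compute $r$, $j$ and $T$ for $s$; $T'\leftarrow\min(T,\lambda_2)$.
3. Record the loads lying in $(\lambda,T')$ in increasing order, and then record $T'$.
4. If $T>\lambda_2$, return the recorded points.
5. $s_r\leftarrow s_r-1$; $s_j\leftarrow s_j+1$; $\lambda\leftarrow T$; go to Step 2.

---

**Proposition 6.** *Suppose that Algorithm 1 makes $M$ moves. It returns $O(n+M)$ points on the graph of $G$, ordered from $\lambda_1$ to $\lambda_2$, and $G$ is linear between consecutive points. It runs in time $O((n+M)\log n)$.*

*Proof.* By Propositions 3 and 4, in each iteration $G(x)=\sum_i\min(\ell_i,x)$ on $[\lambda,T']$. This function changes slope only at the loads, so the output describes $G$ correctly. Each move changes two loads, so at most $n+1+2M$ loads ever occur. The intervals $(\lambda,T')$ are disjoint, so each load is recorded as an interior point at most once.

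For the running time, sort the workers. The donor's index only decreases and can be tracked by a pointer. The set of workers with $p_j>p_r$ and $s_j<c_j$ only shrinks, and we keep it in a heap keyed by load. We also keep all loads in a balanced search tree with subtree counts and sums [6]. Updating a load, finding the next load above $x$, and evaluating $\sum_i\min(\ell_i,x)$ then take $O(\log n)$ time each. There are $O(n+M)$ heap and tree operations in total. ∎

We can now prove our main result.

**Theorem 1.** *Suppose that tasks are homogeneous, with arbitrary proficiencies and capacities.*

*(a) For any given $\tau$, an optimal assignment can be computed with $O(n+m\log^2n)$ arithmetic operations.*

*(b) Let $\rho=p_1/p_n$. With $O(n+m\log n\log(n\rho))$ operations, one can compute $\mathrm{OPT}_\tau$ for all $\tau$ simultaneously. An optimal assignment for any requested $\tau$ then takes $O(n)$ further operations.*

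*Proof.* If $n>m$, select the $m$ most proficient workers in $O(n)$ time and discard the others. This does not change $G$. Indeed, if a discarded worker $i$ has a task, then some retained worker $j$ has none. Transferring the task gains $\min(p_j,\lambda)$ and loses at most $\min(p_i,\lambda)$ in the sum defining $G$. By Proposition 1, the optimal utilities are unchanged as well. So assume $n\le m$.

(a) Run Algorithm 1 on $[\Lambda/(2n^2),\Lambda]$. Applying Proposition 5 once for each doubling gives
$$
M\le(m+2n)\lceil\log_2(2n^2)\rceil=O(m\log n).
$$
By Proposition 6, the sweep takes $O(m\log^2n)$ time. The interval contains $\lambda^*$ by Proposition 2, and $F_\tau$ is linear between recorded points. Some recorded threshold therefore maximizes $F_\tau$. A greedy assignment at that threshold is optimal by Propositions 1 and 3.

(b) Run Algorithm 1 on $[0,mp_1]$, which contains $\lambda^*$ for every $\tau$. Put $x=mp_n/n$. Moves of time at most $x$ fill distinct slots of start at most $x$, so there are at most $n(1+x/p_n)=n+m$ of them. The resulting assignment is greedy at $x$, and $\lceil\log_2(n\rho)\rceil$ doublings cover the rest of the interval. Hence $M=O(m\log(n\rho))$.

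The recorded points are sorted, so their upper convex hull can be built in linear time. As $\tau$ increases, the hull vertex maximizing $G(\lambda)-\tau\lambda$ moves to the left. One scan therefore gives $\mathrm{OPT}_\tau$ and a maximizing threshold for every $\tau$. Proposition 3 turns any of these thresholds into an optimal assignment. ∎

## 4 Many tasks

We now ask whether a much smaller dependence on $m$ is possible when $m$ is given in binary. SETH [14, 15] asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$. To use it, we need a reduction that creates only $2^{v+o(v)}$ tasks.

We pass through *Simultaneous Incongruences* (SI). An instance consists of integer pairs $(a_h,q_h)$ for $h=1,\dots,H$, with $q_h\ge2$ and $0\le a_h<q_h$, together with a positive common multiple $X$ of the $q_h$. A solution is an integer $x$ with $x\not\equiv a_h\pmod{q_h}$ for all $h$. Let $Q=\max_hq_h$.

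The first step is the encoding of [20], applied to blocks of variables.

**Proposition 7.** *For fixed $k$, a $k$-CNF formula on $v$ variables can be transformed in polynomial time into an SI instance with $H,Q\le v^{O(k)}$ and $X\le2^{v+o(v)}$ that has a solution exactly when the formula is satisfiable.*

*Proof.* We may assume that $v$ is large, that there is at least one clause, and that no clause is empty, repeated or tautological.

Split the variables into $\lceil v/b\rceil$ blocks of size at most $b=\lceil2\log_2v\rceil$. Give each block its own prime in $[2^b,2^{b+1}]$. There are enough such primes by the prime number theorem, and a sieve finds them in polynomial time. Their product $X$ is at most $2^{(b+1)\lceil v/b\rceil}=2^{v+o(v)}$.

An integer $x$ sets the variables of the block with prime $\pi$ according to the low-order bits of $x\bmod\pi$. By the Chinese remainder theorem, every truth assignment arises from some $x$. Whether a clause is satisfied depends only on $x\bmod q$, where $q\le2^{k(b+1)}$ is the product of the primes of the blocks it meets. For each clause, include the pair $(a,q)$ for every residue $a$ that falsifies it. The solutions are exactly the integers that encode satisfying assignments. ∎

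The second step increases $X$ by only a factor polynomial in $H$ and $Q$. The largest load will play the role of $x$. One family of workers forces it to be nearly an integer, and a pair of workers for each incongruence causes an extra rounding loss when that incongruence is violated.

**Proposition 8.** *Given an SI instance, one can construct, in time polynomial in $H$, $Q$ and $\log X$, a number $V$ and a homogeneous assignment instance with*
$$
\tau=1,\qquad c_i=m,\qquad p_i\in[0.99,1],\qquad n\le(HQ)^{O(1)},\qquad m\le X(HQ)^{O(1)} .
$$
*The proficiencies are rationals of $O(\log m)$ bits. If the SI instance has a solution, then $\mathrm{OPT}_1\ge V$. Otherwise, $\mathrm{OPT}_1<\big(1-\frac1{4nm}\big)V$.*

*Proof.* **Construction.** Set
$$
\kappa=\frac1{32HQ},\qquad K=\frac{H+1}{\kappa},\qquad N=2K+2H,\qquad D=\frac{2N}{\kappa}+1,\qquad R=NX .
$$
The last four numbers are integers. We have $1/N\le\kappa$, $H\kappa\le1/64$ and $N\ge256$.

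Create $N$ workers with proficiencies $p_i=1/\omega_i$, to be rescaled at the end:

- $K$ *clock* workers with $\omega_i=D$, and $K$ clock workers with $\omega_i=D+1$;
- for each $h$ and each $\sigma\in\{+1,-1\}$, a *test* worker with
$$
\omega_{h,\sigma}=D+\frac{\sigma}{q_h}\Big(1-\frac{a_h+\sigma/2}{R}\Big).
$$

All $\omega_i$ lie in $[D-1,D+1]$. Let $\Omega=\sum_{i\le N}\omega_i$. Add a *reserve* worker $n=N+1$ with proficiency $\mu=(N-1)/\Omega$. Set $m=\lceil R\Omega\rceil$, $\tau=1$, and all capacities equal to $m$.

**Utility as a rounding loss.** By monotonicity, it suffices to consider assignments of all $m$ tasks. Let $s$ be such an assignment, and let $\lambda$ be its largest load. Put $z_i=\lambda\omega_i-s_i\ge0$ for $i\le N$, and $Z=\sum_{i\le N}z_i$. Then
$$
s_n=m-\lambda\Omega+Z. \tag{2}
$$
Since $\sum_{i\le N}(p_i-\mu)\omega_i=N-\mu\Omega=1$, we obtain
$$
u_1(s)=\mu m+\sum_{i\le N}(p_i-\mu)s_i-\lambda=\mu m-\sum_{i\le N}(p_i-\mu)z_i .
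$$
Furthermore, $\Omega(p_i-\mu)=1+(\Omega-N\omega_i)/\omega_i$ differs from $1$ by at most $2N/(D-1)=\kappa$. In particular, $p_i>\mu$. The *deficit* $\Delta(s)=\Omega(\mu m-u_1(s))$ therefore satisfies
$$
(1-\kappa)Z\le\Delta(s)\le(1+\kappa)Z. \tag{3}
$$

**The tests.** For an integer $x$, define
$$
y_{h,\sigma}(x)=\operatorname{frac}\Big(\frac{\sigma(x-a_h)-1/2}{q_h}\Big).
$$
These numbers lie in $[\frac1{2Q},1-\frac1{2Q}]$, and so are more than $3\kappa$ away from both $0$ and $1$.

Let $d=(x-a_h)\bmod q_h$. If $d\ge1$, the two values for $h$ are $(d-\frac12)/q_h$ and $1-(d+\frac12)/q_h$, with sum $1-1/q_h$. If $d=0$, both equal $1-1/(2q_h)$, with sum $2-1/q_h$. Writing $Z_0=\sum_h(1-1/q_h)<H$, we get
$$
\sum_{h,\sigma}y_{h,\sigma}(x)=Z_0+\big|\{h:\ x\equiv a_h \pmod{q_h}\}\big|. \tag{4}
$$
For every real $\lambda$, direct expansion gives
$$
\lambda\omega_{h,\sigma}=\lambda D+\frac{\sigma(x-a_h)-1/2}{q_h}+\frac{\sigma}{q_h}\Big[(\lambda-x)+\Big(a_h+\frac\sigma2\Big)\Big(1-\frac\lambda R\Big)\Big]. \tag{5}
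$$
Because $|a_h+\sigma/2|<q_h$, the last term has absolute value at most $|\lambda-x|+|1-\lambda/R|$.

**A solution gives a small deficit.** Suppose that the SI instance has a solution. By periodicity, it has one with $R-X<x\le R$. Put $s_i=\lfloor x\omega_i\rfloor$ for $i\le N$. This uses at most $x\Omega\le m$ tasks, and we give the rest to the reserve worker. Then
$$
s_n\le(R\Omega+1)-(x\Omega-N)\le(X-1)\Omega+N+1\le X\Omega .
$$
The reserve worker's load is thus at most $(N-1)X=R-X<x$. The test workers have load at most $x$, and the clock workers have load exactly $x$. Hence $\lambda=x$, and $z_i=0$ for every clock worker.

Since $|1-x/R|\le1/N\le\kappa$, Equation (5) gives
$$
z_{h,\sigma}=\operatorname{frac}(x\omega_{h,\sigma})\le y_{h,\sigma}(x)+\kappa .
$$
By (3) and (4),
$$
\Delta(s)\le(1+\kappa)(Z_0+2H\kappa)\le Z_0+5H\kappa<Z_0+\tfrac14 .
$$

**A small deficit gives a solution.** Suppose that $\Delta(s)\le Z_0+\frac12$. By (3),
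$$
Z\le(1+2\kappa)\big(Z_0+\tfrac12\big)\le Z_0+\tfrac12+3H\kappa\le H+1. \tag{6}
$$
Each of the two clock families therefore contains a worker with $z_i\le(H+1)/K=\kappa$. So each of $\lambda D$ and $\lambda(D+1)$ exceeds an integer by an amount in $[0,\kappa]$. Subtracting, we find an integer $x$ with $|\lambda-x|\le\kappa$.

Next, (2) and $s_n\ge0$ give $\lambda\le R+(1+Z)/\Omega\le R+1$. Since $\lambda$ is the largest load, (2) also gives
$$
\lambda\ge\mu s_n\ge(N-1)(R-\lambda),
$$
that is, $\lambda\ge(1-1/N)R$. Together these bounds yield $|1-\lambda/R|\le1/N\le\kappa$.

By (5), $\lambda\omega_{h,\sigma}$ is now within $3\kappa$ of $y_{h,\sigma}(x)$ modulo one. The number $z_{h,\sigma}$ is nonnegative and differs from $\lambda\omega_{h,\sigma}$ by an integer. Hence
$$
z_{h,\sigma}\ge\operatorname{frac}(\lambda\omega_{h,\sigma})\ge y_{h,\sigma}(x)-3\kappa .
$$
If $x$ violated an incongruence, (4) would give $Z\ge Z_0+1-6H\kappa$. This contradicts (6), because $9H\kappa<\frac12$. So $x$ is a solution.

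**Gap and size.** Let $V=\mu m-(Z_0+\frac14)/\Omega$. If there is a solution, then $\mathrm{OPT}_1\ge V$. Otherwise,
$$
\mathrm{OPT}_1<V-\frac1{4\Omega}\le\Big(1-\frac1{4nm}\Big)V,
$$
where we used $V\le\mu m<nm/\Omega$.

Finally, multiply $V$ and all proficiencies by $D-1$, which scales every utility by the same factor. All proficiencies are then at most $1$, and the smallest is
$$
(D-1)\mu\ge\Big(1-\frac1N\Big)\frac{D-1}{D+1}\ge1-\frac2N>0.99 .
$$
Both $N$ and $D$ are polynomial in $HQ$, and $m\le N^2(D+1)X$. Every $\omega_i$, and hence $\Omega$, has a denominator dividing $2XR$. Each proficiency therefore has $O(\log m)$ bits. ∎

**Theorem 2.** *Consider homogeneous instances encoded in binary, with length $L$. The following hold even if $\tau=1$, all capacities equal $m$, and all proficiencies lie in $[0.99,1]$.*

*(a) Computing an optimal assignment is NP-hard.*

*(b) Under SETH, there is no $\delta>0$ for which an optimal assignment can be computed in time $m^{1-\delta}L^{O(1)}$.*

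*(c) Under SETH, there is no $\delta>0$ for which an algorithm, given any rational $\varepsilon\in(0,1)$, finds an assignment of utility at least $(1-\varepsilon)\mathrm{OPT}_1$ in time $(1/\varepsilon)^{1-\delta}L^{O(1)}$.*

*Proof.* For every fixed $k$, Propositions 7 and 8 give a polynomial-time reduction from $k$-SAT with $n,L\le v^{O(k)}$ and $m\le2^{v+o(v)}$. Taking $k=3$ proves (a).

We may assume $\delta<1$. An algorithm as in (b) would decide $k$-SAT in time $2^{(1-\delta)v+o(v)}$ for every fixed $k$, contrary to SETH.

For (c), take $\varepsilon=1/(4nm)$. The returned assignment has utility at least $(1-\varepsilon)V$ exactly when the formula is satisfiable. Since $1/\varepsilon\le2^{v+o(v)}$, the same contradiction follows. ∎

The structure developed in Section 3 gives an approximation scheme that matches (c).

**Theorem 3.** *For homogeneous tasks and any $\varepsilon\in(0,1)$, an assignment of utility at least $(1-\varepsilon)\mathrm{OPT}_\tau$ can be computed with $O(\varepsilon^{-1}n\log n)$ arithmetic operations.*

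*Proof.* Let $E=\lceil1/\varepsilon\rceil$. Use Proposition 3 to evaluate $F_\tau$ at the thresholds
$$
\Lambda2^{-t}(1+k/E),\qquad t=0,\dots,\lceil\log_2(2n^2)\rceil,\quad k=0,\dots,E-1,
$$
and return a greedy assignment at the best one. This takes the stated time.

By Proposition 2, one of these thresholds $\lambda$ lies in $[(1-\varepsilon)\lambda^*,\lambda^*]$. In the optimal assignment, every attacked load is at least $\lambda$, and every surviving load is at most $\lambda^*$. Thus
$$
F_\tau(\lambda)\ge\sum_{i\text{ surviving}}\min(\ell_i,\lambda)\ge\frac{\lambda}{\lambda^*}\,\mathrm{OPT}_\tau\ge(1-\varepsilon)\mathrm{OPT}_\tau .
$$
Proposition 1 completes the proof. ∎

## 5 Random proficiencies

In our reduction, the gain from raising the threshold exactly cancels the loss to the attacker, so rounding alone determines the optimum. We now show that such cancellation is unlikely when proficiencies are random. The uniform distribution on $[1/2,1]$ used in the experiments of [12] is the case $\phi=2$ below.

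**Theorem 4.** *Fix $m$, $\tau$ and the capacities. Suppose that the proficiencies are independent and have densities bounded by $\phi$ and supported on $[1/2,1]$. There is an algorithm that always returns an optimal homogeneous assignment and uses $O(\phi n^4\log n\log m)$ arithmetic operations in expectation.*

*Proof.* Consider the fractional relaxation
$$
\bar G(\lambda)=\max\Big\{\sum_ip_ix_i:\ 0\le x_i\le\min(c_i,\lambda/p_i),\ \sum_ix_i\le m\Big\},
$$
and put $\bar F(\lambda)=\bar G(\lambda)-\tau\lambda$. This function is concave, since the constraints are jointly linear in $(x,\lambda)$. Taking $x_i=\min(s_i,\lambda/p_i)$ shows that $G\le\bar G$. Rounding an optimal $x$ down shows that $G\ge\bar G-n$. As $\lambda^*$ maximizes $F_\tau$, it belongs to the interval
$$
I=\Big\{\lambda\in[0,\Lambda]:\ \bar F(\lambda)\ge\max_{[0,\Lambda]}\bar F-n\Big\}.
$$
The algorithm computes $I$, runs Algorithm 1 on it, and returns a greedy assignment at the best recorded threshold. The result is optimal, as in Theorem 1.

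**Computing $I$.** The relaxation is solved by filling workers in order of proficiency. Let $P_r(\lambda)=\sum_{i\le r}\min(c_i,\lambda/p_i)$. Split $[0,\Lambda]$ at the numbers $c_ip_i$ and at the points where each $P_r$ first reaches $m$. There are at most $2n$ splitting points. In the interior of each piece, one of two cases applies.

If $P_n(\lambda)<m$, then $\bar G(\lambda)=\sum_i\min(c_ip_i,\lambda)$. Since $\lambda<\Lambda$, the slope of $\bar F$ is at least $(\tau+1)-\tau=1$.

Otherwise, the least $r$ with $P_r(\lambda)\ge m$ is constant on the piece, and
$$
\bar G(\lambda)=mp_r+\sum_i(p_i-p_r)^+\min(c_i,\lambda/p_i).
$$
The slope of $\bar F$ is then $\psi_C(p_r)-\tau$, where
$$
C=\{i\ne r:\ c_ip_i>\lambda\},\qquad\psi_C(y)=\sum_{i\in C}(1-y/p_i)^+ .
$$
These formulas determine $\bar F$ and $I$ in $O(n^2)$ time.

**The length of $I$.** Let $\gamma$ be the smallest absolute slope of $\bar F$ on $[0,\Lambda]$, and let $0<t<1$. For this step, use the workers' original labels rather than their ranks.

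Fix a worker $r$ and condition on all other proficiencies. As $\lambda$ varies, $C$ ranges over at most $n$ sets, and this family does not depend on $p_r$. Each $\psi_C$ is continuous and nonincreasing, with slope at most $-1$ wherever it is positive. Since $\tau-t>0$, the set of $y$ with $|\psi_C(y)-\tau|\le t$ has length at most $2t$. A union bound over $r$ and $C$ gives
$$
\Pr[\gamma\le t]\le2\phi n^2t .
$$
By concavity, $|I|\le2n/\gamma$. Also $|I|\le\Lambda\le m$. Therefore
$$
\mathbb E|I|\le2n+\int_{2n}^{\max(m,2n)}\frac{4\phi n^3}{y}\,dy\le2n+4\phi n^3\ln m .
$$

**The cost of the sweep.** A move at time $T\in I$ fills a slot with start $T-p_r$. All these starts lie in one interval of length $|I|+1$. The starts of any one receiver are at least $1/2$ apart, and no slot is filled twice. Hence $M\le n(2|I|+3)$, and Proposition 6 gives the stated bound. ∎

## 6 Conclusion

For homogeneous tasks, an optimal adversarial assignment can be computed with $O(n+m\log^2n)$ arithmetic operations, whatever the number of targets. With $m$ in binary the problem is NP-hard, and under SETH the exponent of $m$ cannot be improved. The dependence on $m$ becomes logarithmic in expectation for independent proficiencies with bounded densities on $[1/2,1]$, and it disappears from the operation count if a $(1-\varepsilon)$-approximation is acceptable. It remains open whether the logarithmic factors in Theorem 1 can be removed. Heterogeneous tasks, and budgets larger than the number of tasks, lie outside our results, because there it can pay to assign one task to several workers.
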